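# Exact Identification of Sparse Anomalies in Temporally Dependent Network Telescope Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator watching a network telescope must decide, at each moment, which of many ports carry anomalous traffic. The known limit for this task, $g(\beta)=(1+\sqrt{1-\beta})^2$, describes one snapshot from which all trends have been removed. We find the sharp limit for online identification when the trends are unknown, the Gaussian noise has unknown and possibly long memory, and the past itself contains anomalies. The new boundary is the larger of two terms. One involves the Szegő–Kolmogorov prediction variance, and the other is the value of an $\ell_1$-penalized prediction problem. It lies strictly below $g(\beta)$ unless the noise is white. We attain it by principal component analysis (PCA) followed by a linear alert rule with feedback. The proof includes a finite-sample bound on the resilience of PCA to contaminated training data.

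## I. Introduction

A network telescope records packets sent to routed but unused Internet addresses. When a new vulnerability begins to be exploited, traffic rises on a few of the many monitored ports, and the operator wants to know at once which ones. The rise has to be separated from large trends shared by many ports, and from noise with long memory.

Kartsioukas et al. [1] remove the trends by PCA and threshold the residuals. They support this with two results. The first is a phase transition [1, Theorem III.3], which goes back to [2], [3]. Suppose that about $p^{1-\beta}$ of $p$ independent standard Gaussian variables are shifted by $\sqrt{2r\log p}$. The shifted ones can be found exactly if $r$ exceeds
$$g(\beta)=(1+\sqrt{1-\beta})^2,$$
and cannot if $r<g(\beta)$. The second result [1, Proposition III.2] bounds the distortion caused by PCA. From these, [1] concludes that thresholding is essentially optimal.

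Two gaps remain. The phase transition ignores the past, which is informative about the present noise but may hold earlier anomalies. Also, the PCA bound is shown to vanish when $p^{5/2}=o(\phi)$, and this cannot happen because the loading strength $\phi$ is $O(p)$.

In this paper we treat the full time-series model. **Our main contributions are**: 1) the sharp boundary for exact online identification over any polynomial horizon, of which $g(\beta)$ is the white-noise, single-time case (Theorem III.2); 2) an algorithm that attains it while learning the trends and the autocovariance from contaminated data; 3) a resilience bound for PCA that vanishes under attainable conditions (Proposition III.1); and 4) closed forms showing that thresholding is sub-optimal whenever the noise is not white. For the noise and sparsity simulated in [1], the boundary falls from $2.25$ to below $1.02$.

## II. Related Work

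Butucea et al. [3] found the exact recovery threshold in the Gaussian sequence model and showed that independent noise is least favourable. Other light-tailed models are treated in [4]. Gao and Stoev [2] proved that $g(\beta)$ remains the limit for thresholding under broad dependence across coordinates.

That dependence can help is known from Hall and Jin [5] for detection, and from Jin et al. [6] and Ke et al. [7] for variable selection. Those results are offline and concern randomly scattered signals. Here decisions are causal, and anomalies may last for long periods with varying height. We know of no earlier sharp boundary for this problem.

PCA was brought to network anomaly detection by Lakhina et al. [8]. Its accuracy under weak loadings is studied in [9]–[11]. Recent work addresses long memory [12] and anomalous observations [13]. The closest result to our PCA bound is that of Choi and Yuan [10], whose rate we match for white noise without anomalies. For serially dependent noise they assume summable autocovariances.

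Several ideas used below are borrowed. The PCA proof adapts leave-one-out analysis [14] and Wedin's perturbation argument [15]. Monitoring prediction errors is standard in process control [16], and subtracting past decisions is the principle of decision feedback equalization [17]. Linear tests between convex Gaussian hypotheses are treated in [18], and the link between bounded perturbations and $\ell_1$ penalties in [19].

## III. Methodology

### A. Problem Formulation

As in [1], the traffic on $p$ ports is
$$x_t=Bf_t+u_t+\epsilon_t\in\mathbb R^p,\qquad t\in\mathbb Z. \tag{1}$$
The $p\times k$ loading matrix $B$, the trends $f_t$ and the anomalies $u_t$ are deterministic and unknown.

The series $\{\epsilon_t(i)\}_t$, $i\in[p]$, are independent copies of a centred stationary Gaussian sequence of variance one. Its autocovariance
$$\gamma(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(jx)\,\psi(x)\,dx$$
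is unknown and does not depend on $p$. We assume $\int\log\psi>-\infty$. This covers ARMA and fractional ARIMA noise, and the fractional Gaussian noise (fGn) used in [1]. Note that $\gamma(j)\to0$.

For finitely supported $w=(w_j)_{j\ge1}$, put
$$\sigma(w)^2=\mathbb E\Big(\epsilon_0(1)-\sum_jw_j\epsilon_{-j}(1)\Big)^2 .$$
By the Szegő–Kolmogorov theorem [20, Ch. XII], the sequence is purely nondeterministic and
$$v:=\inf_w\sigma(w)^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\psi\Big)\in(0,1]. \tag{2}$$

Let $S_t=\{i:u_t(i)\ne0\}$, and let $n$ be the length of the training window. Fix $\beta\in(0,1]$ and $0<\underline r\le\overline r<\infty$. The class $\mathcal U$ consists of all sequences $(u_t)$ with three properties.

- **Support sparsity.** For every $t$, $|S_t|\le s$, where $s\asymp p^{1-\beta}$ is a positive integer.
- **Signal amplitude.** For $i\in S_t$, $u_t(i)\in[\underline a,\overline a]$, where $\underline a=\sqrt{2\underline r\log p}$ and $\overline a=\sqrt{2\overline r\log p}$.
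- **Duration.** Each port is anomalous at no more than $\rho n$ of any $n$ consecutive times.

Here $\rho\to0$, $n\rho\to\infty$ and $\rho=p^{-o(1)}$. The last two requirements only keep the class from being too small. No time is assumed to be free of anomalies.

An *online rule* produces $\widehat S_t$ from the observations up to time $t$. The goal is to have $\widehat S_t=S_t$ for all $1\le t\le T$, where $T=\lceil p^\tau\rceil$ and $\tau\ge0$ is fixed. The case $\tau=0$ is the identification problem of [1].

### B. An Algorithm for Online Identification

The algorithm keeps a flag $y_t(i)\in\{0,1\}$ for each port and reports $\widehat S_t=\{i:y_t(i)=1\}$.

**Algorithm 1.**

1. **Input.** The inputs are $k,n,T,\underline a,\overline a$, a predictor order $\ell$ and a start-up length $L$. Put $t_0=1-L$ and $a_0=(\underline a+\overline a)/2$.

2. **Residuals.** For $t\ge t_0-\ell$, let $\widehat P_t$ project onto the top $k$ left singular vectors of $(x_{t-n},\dots,x_{t-1})$. Set $r_t=(I-\widehat P_t)x_t$.

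3. **Predictors.** For $w\in\mathbb R^\ell$, let $\widehat\sigma(w)^2=p^{-1}\|r_{t_0}-\sum_jw_jr_{t_0-j}\|^2$. Compute
$$\widehat w^0=\arg\min_w\widehat\sigma(w),\qquad \widehat w^1=\arg\max_w\frac{\underline a-(\overline a-\underline a)\|w\|_1}{\widehat\sigma(w)} .$$

4. **Alerts.** If the previous $\ell$ flags of port $i$ are all zero, set $y_t(i)=1$ exactly when
$$r_t(i)-\sum_j\widehat w^0_jr_{t-j}(i)>(1+1/\ell)\,\widehat\sigma(\widehat w^0)\sqrt{2\log(pT)} . \tag{3}$$
Otherwise, set $y_t(i)=1$ exactly when
$$r_t(i)-\sum_j\widehat w^1_j\big(r_{t-j}(i)-a_0y_{t-j}(i)\big)>\underline a/2 . \tag{4}$$

5. **Start-up.** For each port, run Step 4 over $t_0\le t\le0$ from each of the $2^\ell$ initial flag patterns. Keep a run that minimizes the misfit
$$\sum_{t=t_0}^0\operatorname{dist}\big(r_t(i),J_{y_t(i)}\big),\qquad J_0=\{0\},\quad J_1=[\underline a,\overline a].$$
Continue that run for $t\ge1$.

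The two tests serve different purposes. A quiet port has a clean recent past, so (3) uses the best predictor. At a recently flagged port, past anomaly heights are known only to within $(\overline a-\underline a)/2$, so (4) shrinks the predictor. Such ports are few, which leaves room for the extra noise. After start-up, the alerts cost $O(p\ell)$ operations per time step.

### C. Incoherence conditions

Let $K\ge1$ and $A\ge1$. The conditions on the loadings are those of [1]:
$$\lambda_{\min}(B^\top B)\ge\phi>0,\qquad \|B(i,\cdot)\|^2\le K\quad\text{for all } i. \tag{5}$$
For the trends, let $\Sigma_t=n^{-1}\sum_{j=1}^nf_{t-j}f_{t-j}^\top$. We assume, for every $t$, that
$$\Sigma_t\succeq A^2I,\qquad f_{t-j}^\top\Sigma_t^{-1}f_{t-j}\le K\quad(0\le j\le n). \tag{6}$$
Bounded trends with $\Sigma_t\succeq I$ satisfy (6) with $A=1$. The trends may also be arbitrarily large and of very different sizes.

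Memory enters through the effective sample size
$$m=n/\Lambda,\qquad \Lambda=\max_{1\le t\le n+1}\sum_{j=1}^n|\gamma(t-j)| .$$
We have $m\ge1$, and $m\to\infty$ as $n\to\infty$. For fGn with Hurst parameter $H>1/2$, $m\asymp n^{2-2H}$.

**Proposition III.1 (Resilience of PCA).** *Assume (5) and (6). Let the anomalies be any deterministic vectors with $\|u_{t-j}\|^2\le\kappa$ for $0\le j\le n$, and put $\bar u(i)=n^{-1}\sum_{j=1}^n|u_{t-j}(i)|$. Suppose that $2\le q\le\sqrt p$ and $q+\kappa+p/m\le6^{-4}A^2\phi$. Then, for every port $i$,*
$$\big(\mathbb E|r_t(i)-u_t(i)-\epsilon_t(i)|^q\big)^{1/q}\le cK^{3/2}\left[\sqrt{\frac qm}+\bar u(i)+\sqrt{\frac{q+\kappa}{\phi}}+\frac{p}{m\phi A}\right], \tag{7}$$
*where $c$ is an absolute constant.*

For comparison, the mean-square bound in [1, Proposition III.2] is at least $4p\phi^{-2}\,\mathbb E\|\widehat\Sigma-BB^\top\|^2$. When $\widehat\Sigma$ is the sample second-moment matrix and $k<p$, this expectation is at least one, as a trace over the orthogonal complement of the range of $B$ shows. That bound therefore needs $\phi\gg\sqrt p$, however long the window is.

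In contrast, (7) with $q=2$ vanishes once $\phi\gg1+\kappa+p/m$, $m\to\infty$ and $\bar u(i)\to0$. The hypotheses are not identical. We use the Gaussian noise model from the appendix of [1] and the lower bound in (6), and $\kappa$ replaces the second moments of the anomalies.

### D. Statistical Limits in Sparse Anomaly Identification

Put
$$c_0=\sqrt{1+\tau},\qquad c_1=\sqrt{1+\tau-\beta},\qquad \delta=\sqrt{\overline r}-\sqrt{\underline r}.$$
With the infimum taken over finitely supported $w$, define
$$\Psi=\inf_w\big\{2c_1\sigma(w)+\delta\|w\|_1\big\},\qquad G=\max\big\{(c_0+c_1)\sqrt v,\ \Psi\big\}. \tag{8}$$

**Theorem III.2 (Exact online support recovery).**

1. *If $\sqrt{\underline r}<G$, then every online rule satisfies*
$$\lim_{p\to\infty}\ \inf_{u\in\mathcal U}\ \mathbb P\big[\widehat S_t=S_t\text{ for all }1\le t\le T\big]=0 .$$
*This holds even if the rule is given $B$, $(f_t)$, $\gamma$ and the infinite past of the observations.*

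2. *Suppose that $\sqrt{\underline r}>G$, that $k$ and $K$ are fixed, and that*
$$s\log p+\frac{p}{mA}=o(\phi). \tag{9}$$
*Then for every sufficiently large fixed $\ell$, and every fixed $L$ sufficiently large given $\ell$, Algorithm 1 satisfies*
$$\lim_{p\to\infty}\ \inf\ \mathbb P\big[\widehat S_t=S_t\text{ for all }1\le t\le T\big]=1 .$$
*The infimum is over $u\in\mathcal U$ and all $B,(f_t)$ obeying (5) and (6).*

The first term of $G$ is the cost of noticing that an anomaly has begun. The second is the cost of deciding whether one has ended.

If the background is absent or known, take $r_t=u_t+\epsilon_t$. Conditions (5), (6) and (9) are then unnecessary. For white noise and $\tau=0$ we have $v=1$ and $\Psi=2c_1$, so $G^2=g(\beta)$. This is the boundary of [1, Theorem III.3].

When $\phi\asymp p$, condition (9) holds however slowly $n$ grows.

## IV. Performance Evaluation

The evaluation is analytical. We take $\tau=0$ to compare with [1].

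### A. The boundary in closed form

*1) Equal amplitudes.* If $\delta=0$, then $\Psi=2c_1\sqrt v$, and so
$$G^2=v\,g(\beta).$$
Anomalies in the past cost nothing in this case.

*2) A wide range of amplitudes.* Let $\gamma_*=\max_{j\ge1}|\gamma(j)|$. Taking the covariance of the prediction error with $\epsilon_0(1)$ gives $\sigma(w)\ge1-\gamma_*\|w\|_1$. Hence $w=0$ is optimal in (8) once $\delta\ge2c_1\gamma_*$, and
$$G^2=\max\{v\,g(\beta),\ 4(1-\beta)\}. \tag{10}$$
The right side bounds $G^2$ from above for every $\delta$.

*3) AR(1) noise.* Let $\gamma(j)=\theta^{|j|}$ with $0<\theta<1$, so that $v=1-\theta^2$. The number $w'=\sum_jw_j\theta^{j-1}$ satisfies $|w'|\le\|w\|_1$ and $\sigma(w)^2\ge v+(\theta-w')^2$. One lag therefore suffices, and minimizing over it gives
$$\Psi=\theta\delta+\sqrt{(1-\theta^2)(4c_1^2-\delta^2)}\qquad(0\le\delta\le2c_1\theta).$$

### B. Sub-optimality of thresholding

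By [1, Theorem III.3], any rule that sees only the current vector $u_t+\epsilon_t$ fails in the worst case when $\overline r<g(\beta)$. If the noise is not white, then $v\le1-\gamma_*^2<1$, and (10) is strictly below $g(\beta)$. There is thus a range of amplitudes in which thresholding fails even after perfect trend removal, while Algorithm 1 succeeds.

The table gives $G^2$ at $\beta=3/4$. The fGn row is the setting simulated in [1]. It uses $v\le1-\gamma(1)^2$ with $\gamma(1)=2^{0.8}-1$.

| Noise | $v$ | Equal amplitudes | Wide range |
|---|---|---|---|
| White | $1$ | $2.25$ | $2.25$ |
| fGn, $H=0.9$ | $<0.451$ | $<1.02$ | in $[1,1.02)$ |
| AR(1), $\theta=0.9$ | $0.19$ | $0.4275$ | $1$ |

### C. Scope of the result

Some conditions on the background are unavoidable. Take $k=1$ and $K\ge4$, let $B$ be the indicator of $\lceil\phi\rceil<p$ ports, and let $f_t$ be a large constant.

An anomaly $\underline aB$ at one time produces the same data as raising $f_t$ by $\underline a$. So identification is impossible when $s\ge\lceil\phi\rceil$, and the first term of (9) is sharp up to its logarithm. Likewise, a permanent constant anomaly on another port produces the same data as a small loading there, so some limit on duration is needed.

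We do not claim that the second term of (9) is necessary. We also do not treat the case $\sqrt{\underline r}=G$, delayed decisions, or incremental approximations to the sliding-window PCA.

## V. Appendix

### A. Proof of Proposition III.1

*1) Notation and Gaussian estimates.* Here $\lesssim$ hides absolute constants. Shift time so that the window is $1,\dots,n$ and $t=n+1$. Write the $p\times n$ data matrix as
$$X=M+Z,\qquad M=BF^\top,\qquad Z=U+E,$$
where $F$ has rows $f_j^\top$, and $U$ and $E$ have columns $u_j$ and $\epsilon_j$. Put $z_j=u_j+\epsilon_j$ for $j\le n+1$.

Let $P$ project onto the range of $B$. Let $\widehat P$ and $\widehat Q$ project onto the top $k$ left and right singular vectors of $X$. Singular values are written $d_j(\cdot)$.

Set $\alpha_j=F(F^\top F)^{-1}f_j$ and $\alpha=\alpha_{n+1}$. These vectors lie in the row space of $M$. By (5) and (6),
$$Bf_j=M\alpha_j,\quad \|\alpha_j\|^2\le\frac Kn,\quad \|Pe_i\|^2\le\frac K\phi,\quad d_k(M)\ge d:=A\sqrt{n\phi}.$$
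Also $k=\sum_{j\le n}\|\alpha_j\|^2\le K$ and $\phi\le Kp$. Define
$$\nu=6\sqrt{n(q+\kappa)+p\Lambda},\qquad \xi=\sqrt{\frac{q+\kappa}\phi}+\frac p{m\phi A}.$$
The hypothesis of the proposition gives
$$\nu\le d/6,\qquad \xi\le A,\qquad \nu^2/d^2\le36\,\xi/A. \tag{11}$$

The rows of $E$ are independent, with covariance of norm at most $\Lambda$. For a unit vector $a$, Gaussian concentration gives $\mathbb P[\|E^\top a\|>\sqrt n+x\sqrt\Lambda]\le e^{-x^2/2}$. Apply this with $x=\sqrt{6p}+x'$ on a $1/2$-net of the sphere of size at most $5^p$. Since $\|U\|\le\sqrt{n\kappa}$, we obtain
$$\mathbb P\big[\|Z\|>\nu+2x'\sqrt\Lambda\big]\le e^{-p-x'^2/2}\qquad(x'\ge0). \tag{12}$$

Let $\Omega=\{\|Z\|\le\nu\}$, and write $[\![W]\!]=(\mathbb E[\mathbf 1_\Omega\|W\|^{2q}])^{1/(2q)}$. Concentration of $\|E^\top e_i\|$ and $\|PE\|_F$, together with $\Lambda\le n$, gives
$$[\![E^\top e_i]\!]\lesssim\sqrt n\,(1+\sqrt{q/m}),\qquad [\![PZ]\!]\lesssim\sqrt{Kn(q+\kappa)}\le\sqrt K\,d\,\xi/A. \tag{13}$$

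*2) Deterministic bounds.*

**Lemma V.1.** *We always have $\|M(I-\widehat Q)\|\le2\|Z\|$, $\|(I-\widehat P)M\|\le2\|Z\|$ and*
$$\|(I-\widehat Q)\alpha\|\le\|\alpha\|\min\Big\{\frac{2\|Z\|}d,\ \frac{\|PZ\|}d+\frac{2\|Z\|^2}{d^2}\Big\}. \tag{14}$$
*On $\Omega$, for $j\le n$ and $i\le p$,*
$$\|\widehat Qe_j\|\le2\|\alpha_j\|+\frac2d\|\widehat Pz_j\|,\qquad \|\widehat Pe_i\|\le2\|Pe_i\|+\frac2d\|\widehat QZ^\top e_i\|. \tag{15}$$
*On $\Omega$, if $\|\Delta\|\le\nu/3$ and $P',Q'$ are the top-$k$ singular projections of $X'=X-\Delta$, then*
$$\|(I-P')\widehat P\|\le\frac2d\big(\|\Delta\widehat Q\|+\|\widehat P\Delta\|\big). \tag{16}$$

*Proof.* The matrix $(I-\widehat P)X=X(I-\widehat Q)$ has norm $d_{k+1}(X)\le\|Z\|$. This gives the first two bounds.

Write $\alpha=M^\top y$ with $y=Py$ and $\|y\|\le\|\alpha\|/d$. The first bound in (14) follows. The same argument on the left gives $\|(I-\widehat P)y\|\le2\|Z\|\|y\|/d$. The second bound in (14) then follows from
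$$(I-\widehat Q)\alpha=(I-\widehat Q)X^\top(I-\widehat P)y-(I-\widehat Q)Z^\top Py .$$

On $\Omega$, let $Y$ be the pseudo-inverse of $\widehat PX$. Then $XY=\widehat P$, $YX=\widehat Q$, $Y=\widehat QY\widehat P$ and $\|Y\|=1/d_k(X)\le2/d$. Since $M=X-Z$, both $\|MY\|$ and $\|YM\|$ are at most $2$. Now (15) follows from
$$\widehat Qe_j=YM\alpha_j+Yz_j,\qquad e_i^\top\widehat P=e_i^\top PMY+e_i^\top ZY.$$

Finally, put $\omega_1=\|(I-P')\widehat P\|$ and $\omega_2=\|(I-Q')\widehat Q\|$. The identity $(I-P')\widehat P=(I-P')(X'+\Delta)\widehat QY$ and its counterpart for $\widehat Q$ give
$$d_k(X)\omega_1\le d_{k+1}(X')\omega_2+\|\Delta\widehat Q\|,\qquad d_k(X)\omega_2\le d_{k+1}(X')\omega_1+\|\widehat P\Delta\|.$$
Add these and use $d_k(X)-d_{k+1}(X')\ge d-7\nu/3\ge d/2$. ∎

*3) The noise absorbed by the estimated subspace.* Under long memory, deleting a few columns of $X$ does not make it independent of $\epsilon_t$. We instead regress $\epsilon_t$ out of every column.

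**Lemma V.2.** *Let $D_\epsilon=\max_{t\le n+1}[\![\widehat P\epsilon_t]\!]$ and $D_Q=\max_{j\le n}[\![\widehat Qe_j]\!]$. Then*
$$\sqrt\kappa+D_\epsilon\lesssim\sqrt{K\phi}\,\xi,\qquad D_Q\lesssim\sqrt{K/n}.$$

*Proof.* Both quantities are finite, and (15) gives
$$D_Q\le2\sqrt{K/n}+2(\sqrt\kappa+D_\epsilon)/d. \tag{17}$$

Fix $1\le t\le n+1$, and let $\Delta$ have columns $\gamma(t-j)\epsilon_t$. The matrix $X'=X-\Delta$ is uncorrelated with $\epsilon_t$, hence independent of it. So $\|P'\epsilon_t\|^2$ has the $\chi^2_k$ distribution.

Suppose that $\Omega$ holds and $\|\epsilon_t\|\le2\sqrt p$. Then $\|\Delta\|\le2\sqrt{p\Lambda}\le\nu/3$, and
$$\|\Delta\widehat Q\|\le2\sqrt p\sum_j|\gamma(t-j)|\,\|\widehat Qe_j\|,\qquad \|\widehat P\Delta\|\le\sqrt\Lambda\,\|\widehat P\epsilon_t\|.$$
In this case we combine (16) with
$$\|\widehat P\epsilon_t\|\le\|P'\epsilon_t\|+2\sqrt p\,\|(I-P')\widehat P\|.$$
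If instead $\|\epsilon_t\|>2\sqrt p$, then $\|\widehat P\epsilon_t\|\le2(\|\epsilon_t\|-\sqrt p)_+$, whose $L^{2q}$ norm is $O(\sqrt q)$. Minkowski's inequality now yields
$$D_\epsilon\le c\sqrt{k+q}+\frac{8p\Lambda}dD_Q+\frac{4\sqrt{p\Lambda}}dD_\epsilon .$$

Insert (17). Since $\sqrt{p\Lambda}\le d/36$, the total coefficient of $D_\epsilon$ on the right is below $1/2$. Since $\sqrt\kappa/d\le n^{-1/2}$, we get
$$D_\epsilon\lesssim\sqrt{k+q}+\frac{\sqrt K\,p\Lambda}{d\sqrt n}\lesssim\sqrt{K\phi}\,\xi .$$
Also $\sqrt\kappa\le\sqrt\phi\,\xi$. The bound on $D_Q$ follows from (17) and $\xi\le A$. ∎

*4) Completion of the proof.* From $x_{n+1}=X\alpha+z_{n+1}-Z\alpha$ we obtain
$$r_{n+1}-z_{n+1}=-E\alpha+M(I-\widehat Q)\alpha+E(I-\widehat Q)\alpha-U\widehat Q\alpha-\widehat P(z_{n+1}-Z\alpha).$$
We bound the $L^q$ norm on $\Omega$ of coordinate $i$ of each term, using Hölder's inequality for products.

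- The first is Gaussian with variance at most $K/m$. It contributes $O(\sqrt{Kq/m})$.
- By Lemma V.1 and (11), the second is at most
$$\|Pe_i\|\cdot2\nu\cdot2\nu\|\alpha\|/d\le4KA\nu^2/d^2\lesssim K\xi.$$
- By (11), (13) and (14), the third is $O\big(K(1+\sqrt{q/m})\,\xi/A\big)$.
- Since $[\![\widehat QU^\top e_i]\!]\le n\bar u(i)D_Q\lesssim\sqrt{Kn}\,\bar u(i)$, the fourth is $O(K\bar u(i))$.
- The fifth is at most the product of
$$[\![\widehat Pe_i]\!]\lesssim\sqrt{\frac K\phi}+\frac{1+\sqrt{q/m}+\sqrt K\,\bar u(i)}{A\sqrt\phi}$$
and
$$[\![\widehat P(z_{n+1}-Z\alpha)]\!]\le(1+\|\alpha\|_1)(\sqrt\kappa+D_\epsilon)\lesssim K\sqrt\phi\,\xi .$$

Because $\xi/A\le\min(\xi,1)$, the sum is bounded as in (7).

Off $\Omega$, we use
$$\|r_{n+1}-z_{n+1}\|=\|(I-\widehat P)M\alpha-\widehat Pz_{n+1}\|\le2\|Z\|\|\alpha\|+\|z_{n+1}\|.$$
By (12), the right side has $L^{2q}$ norm $O(\sqrt{K(p+\kappa)})$, and $\mathbb P[\Omega^c]^{1/(2q)}\le e^{-\sqrt p/2}\lesssim1/p$. The contribution is thus $O(\sqrt{K(1+\kappa)/p})$. This is $O(K\xi)$, since $\phi\le Kp$. ∎

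### B. Proof of Theorem III.2, part 2

Let $\lambda=\sqrt{2\log p}$. All $o_P$ terms below are uniform over the parameter class.

*1) Choice of $\ell$ and $L$.* Since $v>0$, the covariance matrix of $\ell+1$ consecutive noise values is positive definite. So $\sigma$ is strictly convex and coercive on $\mathbb R^\ell$. Let $w^0$ be its minimizer.

Let $w^1$ maximize $R(w)=(\sqrt{\underline r}-\delta\|w\|_1)/\sigma(w)$ over $\mathbb R^\ell$. The maximum $R^*\ge R(0)>0$ is attained in the compact set $\{\sigma\le\sigma(0)\}$. The maximizer is unique, because it minimizes the strictly convex function $R^*\sigma(w)+\delta\|w\|_1$.

As $\ell\to\infty$ we have $\sigma(w^0)\to\sqrt v$. Also $R^*>2c_1$ for large $\ell$, since $\sqrt{\underline r}>\Psi$. Hence, for all large $\ell$,
$$\big((1+1/\ell)c_0+c_1\big)\sigma(w^0)<\sqrt{\underline r},\qquad 2c_1\sigma(w^1)+\delta\|w^1\|_1<\sqrt{\underline r}. \tag{18}$$
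Fix such an $\ell$. The quantity $V_L=\sum_{t,t'=1}^L|\gamma(t-t')|$ is $o(L^2)$. So, for all large $L$,
$$2\sqrt{V_L/\underline r}<\lfloor L/\ell\rfloor. \tag{19}$$

*2) Residuals and predictors.* Let $\eta_t=r_t-u_t-\epsilon_t$ for $t_0-\ell\le t\le T$. Apply Proposition III.1 with $\kappa=s\overline a^2$ and $q=\lceil\log(p(T+L+\ell))\rceil\asymp\log p$. Its hypotheses hold for large $p$ by (9).

Since $m\to\infty$ and $\bar u(i)\le\rho\overline a$, the right side of (7) is $o(\lambda)$. A maximum of at most $e^q$ variables has $L^q$ norm at most $e$ times the largest individual norm. Therefore
$$\max_{i,t}|\eta_t(i)|=o_P(\lambda),\qquad \max_{i,t}|r_t(i)|=O_P(\lambda). \tag{20}$$

Next use $q=2$. Both $\sum_i\bar u(i)^2$ and $\|u_t\|^2$ are at most $\kappa=o(p)$, so $p^{-1}\mathbb E\|r_t-\epsilon_t\|^2\to0$. By the law of large numbers across ports, the Gram matrix defining $\widehat\sigma$ converges in probability to the covariance matrix defining $\sigma$. The compactness and uniqueness noted above make both optimizers continuous in this matrix. Thus, in probability,
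$$\widehat w^0\to w^0,\qquad \widehat w^1\to w^1,\qquad \widehat\sigma(\widehat w^0)\to\sigma(w^0). \tag{21}$$

*3) Correct flags remain correct.* Let $y_t^*(i)=\mathbf 1\{i\in S_t\}$. For $t_0\le t\le T$, call $(i,t)$ *touched* if $y^*_{t-j}(i)=1$ for some $0\le j\le\ell$. There are $p^{c_0^2+o(1)}$ pairs in all. The touched pairs form a deterministic set of size at most $(\ell+1)s(T+L)=p^{c_1^2+o(1)}$.

For $b\in\{0,1\}$, put $\zeta^b_t(i)=\epsilon_t(i)-\sum_jw^b_j\epsilon_{t-j}(i)$. Gaussian union bounds give
$$\max_{\text{all}}|\zeta^0|\le(c_0\sigma(w^0)+o_P(1))\lambda,\qquad \max_{\text{touched}}|\zeta^b|\le(c_1\sigma(w^b)+o_P(1))\lambda. \tag{22}$$

Suppose that Step 4 is supplied with the true previous flags. If they are all zero, then by (20) and (21) the statistic in (3) is $u_t(i)+\zeta_t^0(i)+o_P(\lambda)$. Its threshold is $((1+1/\ell)c_0\sigma(w^0)+o_P(1))\lambda$. When $u_t(i)=0$, the statistic is below the threshold by (22). When $u_t(i)\ne0$, the pair is touched, and the statistic is above the threshold by (18) and (22).

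If some previous flag is one, the pair is touched. We have $|u_{t-j}(i)-a_0y^*_{t-j}(i)|\le\delta\lambda/2$ for every $j$. So the statistic in (4) differs from $u_t(i)$ by at most
$$\big(c_1\sigma(w^1)+\tfrac12\delta\|w^1\|_1+o_P(1)\big)\lambda .$$
By (18) this is less than $\underline a/2$, and the decision is again correct.

These bounds hold simultaneously for all pairs. With probability tending to one, the run started from the true pattern therefore equals $y^*$ at every port, up to time $T$.

*4) The selected run joins the true run.* Work on that event. Let $N_i$ count the start-up times at which the run selected for port $i$ differs from $y^*$. Each such time adds at least $\operatorname{dist}(J_0,J_1)=\underline a$ to the sum of the two misfits. The selected misfit is no larger than the true one, so
$$N_i\,\underline a\le2\sum_{t=t_0}^0|\epsilon_t(i)+\eta_t(i)| .$$

The sum $\sum_t|\epsilon_t(i)|$ is a maximum of $2^L$ centred Gaussian variables, each of variance at most $V_L$. A union bound and (20) give
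$$\max_iN_i\le2\sqrt{V_L/\underline r}+o_P(1).$$
By (19), with probability tending to one, each port has $\ell$ consecutive start-up times at which the two runs agree. Step 4 depends on earlier flags only through the last $\ell$, so the runs agree from then on. ∎

### C. Proof of Theorem III.2, part 1

Subtract the known background. We construct priors on $\mathcal U$ under which every online rule fails. Write $\overline\Phi$ for the standard Gaussian upper tail, and again let $\lambda=\sqrt{2\log p}$.

*1) A testing lemma.*

**Lemma V.3.** *Let $D>0$. Suppose that $W\in\mathbb R^b$ has law $N(0,I)$ with probability $1/2$, and law $N(De_i,I)$ with probability $1/(2b)$ for each $i\in[b]$. For every real $x$, any guess of the law is wrong with probability at least*
$$\tfrac14\min\{b\,\overline\Phi(x),\ \overline\Phi(D-x)\}.$$

*Proof.* The Bayes rule selects the largest coordinate if it exceeds some level $x_*$, and selects the null otherwise. If $x_*\le x$, errors under the null contribute at least
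$$\tfrac12\big(1-(1-\overline\Phi(x))^b\big)\ge\tfrac14\min\{b\overline\Phi(x),1\}.$$
If $x_*>x$, the rule errs whenever the shifted coordinate is below $x$. This contributes $\frac12\overline\Phi(D-x)$. ∎

*2) Two nearby anomaly profiles.* Consider the noise at one port. Let $\Pi_\ell$ be the orthogonal projection in $L^2$ onto the closed span of $\{\epsilon_t:t<-\ell\}$. Pure nondeterminism means that $\Pi_\ell\to0$ strongly.

Let $\Gamma_\ell$ be the conditional covariance of $(\epsilon_0,\epsilon_{-1},\dots,\epsilon_{-\ell})$ given all earlier values. Its determinant is $v^{\ell+1}>0$.

**Lemma V.4.** *If $\sqrt{\underline r}<\Psi$, there are $\ell$ and $\mu=(\mu_0,\dots,\mu_\ell)$ with*
$$\mu_0=\sqrt{\underline r},\qquad |\mu_j|\le\delta\ \ (1\le j\le\ell),\qquad \mu^\top\Gamma_\ell^{-1}\mu<4c_1^2 .$$

*Proof.* Write $\zeta(w)=\epsilon_0-\sum_jw_j\epsilon_{-j}$, and let
$$\Psi_\ell=\inf_{w\in\mathbb R^\ell}\big\{2c_1\|(I-\Pi_\ell)\zeta(w)\|_{L^2}+\delta\|w\|_1\big\}.$$
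We first show that $\liminf_\ell\Psi_\ell\ge\Psi$. If $\delta=0$, this holds because the $L^2$ norm above is at least $\sqrt v$, while $\Psi=2c_1\sqrt v$.

If $\delta>0$, there are minimizers $w^{(\ell)}$, and they satisfy $\|w^{(\ell)}\|_1\le2c_1/\delta$. Pass to a subsequence that realizes the lower limit and converges coordinatewise to a summable sequence $w$. For every $W\in L^2$,
$$|\langle W,\epsilon_{-j}\rangle|\le\|\Pi_{j-1}W\|_{L^2}\to0.$$
Hence $\zeta(w^{(\ell)})\to\zeta(w)$ weakly. Moreover,
$$\langle\Pi_\ell\zeta(w^{(\ell)}),W\rangle=\langle\zeta(w^{(\ell)}),\Pi_\ell W\rangle\to0.$$
Lower semicontinuity of both norms gives
$$\liminf_\ell\Psi_\ell\ge2c_1\|\zeta(w)\|_{L^2}+\delta\|w\|_1 .$$
Truncating $w$ shows that the right side is at least $\Psi$.

Now choose $\ell$ and $\vartheta<1$ with $\sqrt{\underline r}<\vartheta\Psi_\ell$. Suppose that the box $\{\mu_0=\sqrt{\underline r},\ |\mu_j|\le\delta\}$ misses the ellipsoid $\{\mu^\top\Gamma_\ell^{-1}\mu\le(2\vartheta c_1)^2\}$. Strict separation gives a vector $y$ with
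$$y_0\sqrt{\underline r}-\delta\sum_{j\ge1}|y_j|>2\vartheta c_1\sqrt{y^\top\Gamma_\ell y}.$$
Then $y_0>0$, and we may scale so that $y=(1,-w)$. Since $y^\top\Gamma_\ell y=\|(I-\Pi_\ell)\zeta(w)\|_{L^2}^2$, this yields $\sqrt{\underline r}>\vartheta\Psi_\ell$, a contradiction. Any point in the intersection proves the lemma. ∎

*3) The prior.* Assume first that $c_1>0$. Since $\sqrt{\underline r}<G$, at least one of two cases occurs. Each specifies a group size $b$, a base profile $\pi$ and an increment $\mu$, both indexed by lags $0,\dots,\ell$.

- **Onset.** If $\sqrt{\underline r}<(c_0+c_1)\sqrt v$, take $\ell=0$, $\pi_0=0$, $\mu_0=\sqrt{\underline r}$ and $b=\lfloor p/s\rfloor$. Put $c_*=c_0$.
- **Termination.** If $\sqrt{\underline r}<\Psi$, take $\ell$ and $\mu$ from Lemma V.4, and $b=1$. Let $\pi_0=0$ and $\pi_j=(\sqrt{\underline r}+\sqrt{\overline r}-\mu_j)/2$ for $j\ge1$. Put $c_*=c_1$.

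In both cases there is a fixed $\vartheta\in(0,1)$ such that
$$D:=\lambda\,(\mu^\top\Gamma_\ell^{-1}\mu)^{1/2}=\vartheta(c_*+c_1)\lambda . \tag{23}$$

Choose $s$ disjoint groups of $b$ ports. Let $h=\lceil2(\ell+1)/\rho\rceil=p^{o(1)}$. Take the $J=\lceil T/h\rceil$ blocks of $\ell+1$ consecutive times that end at $1,1+h,\dots,1+(J-1)h$. Lags are counted back from the end of a block. A *cell* is one group during one block.

In each cell, give every port the profile $\lambda\pi$. Independently across cells, with probability $1/2$, add $\lambda\mu$ at one uniformly chosen port of the group. There are no other anomalies.

At most $s$ ports are then anomalous at any time, and all nonzero heights lie in $[\underline a,\overline a]$. In any $n$ consecutive times, a port is anomalous at most $(\ell+1)(n/h+2)$ times, which is at most $\rho n$ for large $p$. So the prior is supported on $\mathcal U$. The set $S_t$ at the end of a block determines the choices made in all its cells.

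*4) The probability of success.* Condition on all noise and anomalies before a given block, and on any randomization used by the rule. Because the rule is online, this fixes whether it succeeded on the earlier blocks.

Within the block, the noise vectors of different ports are conditionally independent Gaussians, with known means and covariance $\Gamma_\ell$. Subtract those means and the base profile, whiten, and project onto the direction $\Gamma_\ell^{-1/2}\mu$. The resulting sufficient statistics form $s$ independent copies of the problem in Lemma V.3.

Let $\varepsilon$ be the Bayes error in that problem. The conditional probability of success at the end of the block is at most $(1-\varepsilon)^s$. The probability of success on all blocks is therefore at most $\exp(-sJ\varepsilon)$.

We have $sJ=p^{c_1^2+o(1)}$ and $sJb=p^{c_*^2+o(1)}$. Lemma V.3 with $x=\vartheta c_*\lambda$, together with (23), gives
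$$sJ\varepsilon\ge\tfrac14\min\big\{p^{(1-\vartheta^2)c_*^2+o(1)},\ p^{(1-\vartheta^2)c_1^2+o(1)}\big\}\to\infty .$$
The average success probability tends to zero, and so does its infimum over $\mathcal U$.

It remains to treat $c_1=0$, that is, $\beta=1$ and $\tau=0$. Then $\Psi=0$, and the hypothesis reads $\underline r<v$. Place one anomaly of height $\underline a$ at time $1$, on a uniformly chosen port. The Bayes rule picks the port with the largest prediction error. After division by $\sqrt v$, the anomalous port has prediction error $\sqrt{\underline r/v}\,\lambda+O_P(1)$, while the maximum over the other ports is $(1+o_P(1))\lambda$. The success probability again tends to zero. ∎
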